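# THE LOW-DEGREE THRESHOLD FOR SPARSE REPRESENTATIONS OF MULTIPLE MEASUREMENT VECTORS (MMV) IN A GAUSSIAN DICTIONARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Multiple Measurement Vector (MMV) problem one observes $B=AX$, where $X$ has $L$ columns and $k$ nonzero rows. For an $m\times n$ Gaussian dictionary, exhaustive search finds $X$ once $m=k+1$. This paper asks how large $m$ must be for efficient methods. Let $k=n^{\theta+o(1)}$ with $0<\theta<1$, fix $0<\gamma<1$, and let $\alpha_L>0$ solve $\alpha-\ln(1+\alpha)=(2/L)\ln(n/k)$.

The main theorem is an unconditional lower bound for low-degree estimators. Suppose that $k\le m\le(1-\gamma)\alpha_Lk$, and that $X$ is drawn from an explicit prior with random support and isotropic rows of nearly equal length. Then, for some $c>0$, no estimator of degree $n^c$ is asymptotically better than the zero estimator, although there is no noise. Conversely, if $m\ge(1+\gamma)\max(1,\alpha_L)k$, a polynomial-time pursuit recovers, with high probability, any fixed $X$ whose nonzero rows are in general position. For $L=1$ the lower bound meets the $2k\ln(n/k)$ measurements of $\ell_1$ minimization, constant included, for every $\theta$.

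## 1. INTRODUCTION

The MMV problem arises when several signals are built from the same few atoms, as in neuro-magnetic imaging and array processing [3, 4]. Given a dictionary $A\in\mathbb R^{m\times n}$ and measurements $B\in\mathbb R^{m\times L}$, one seeks a solution of

$$AX=B$$

with a small number $k$ of nonzero rows. The case $L=1$ is the Single Measurement Vector (SMV) problem.

Chen and Huo [1] gave conditions under which the sparsest solution is unique and is found by $\ell_1$ minimization or by Orthogonal Matching Pursuit (OMP). Their conditions do not improve with $L$, and they reported that simulations do much better. Their later paper [2] showed that the rank of $B$ improves the uniqueness bound. The question left behind is how much $L$ vectors are worth to an *efficient* method.

For Gaussian dictionaries there are many sufficient conditions. In SMV, $\ell_1$ minimization succeeds with $(2+o(1))k\ln(n/k)$ measurements [9, 10]. If $B$ has rank $k$, MUSIC succeeds with $k+1$ [4]. Rank-aware methods interpolate between these cases [5, 6, 7], and order $k(1+L^{-1}\ln n)$ measurements suffice [8]. Message passing has been studied for $k$ proportional to $n$ [11, 12].

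Less is known about necessity. For SMV, Gamarnik and Zadik [13] found a geometric obstruction at the order $k\ln n$. Bandeira et al. [14] determined the low-degree threshold for *detecting* a binary signal with $k=n^\theta$; see also [15]. Their bound approaches the recovery constant $2$ only as $\theta\to0$, and it vanishes for $\theta\ge1/2$, because detection is easier than recovery. As far as we know, no low-degree lower bound has reached the recovery threshold for any $\theta>0$, even for $L=1$.

This paper proves such a bound for every $\theta\in(0,1)$, and for every $L$ at which a gap remains above $m=k$. The threshold is

$$m_*=k\max(1,\alpha_L),\qquad \alpha_L-\ln(1+\alpha_L)=\frac2L\ln\frac nk. \tag{1}$$

We use the low-degree estimation framework of Schramm and Wein [16], with the coordinate degree of [18, 19]. A bound in this framework is standard evidence of computational hardness. It is not a lower bound against all polynomial-time algorithms.

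The main new tool is a general criterion, Theorem 3.3. Roughly, low-degree estimators fail whenever an active atom remains well hidden after a small random fraction of the other active atoms has been disclosed. The criterion needs neither noise nor cumulant estimates, and it applies where detection is easy.

Section 2 sets up the problem and recalls what $\ell_0$ minimization achieves. Section 3 proves the lower bound. Section 4 gives a pursuit that attains (1). Section 5 discusses consequences and limits.

## 2. $\ell_0$ NORM SOLUTIONS

### 2.1. Formulation

The entries of $A$ are independent $N(0,1)$ variables, independent of $X$. The atoms are $a_1,\dots,a_n$. The rows of $X$, written as column vectors, are $x_1,\dots,x_n$, and $S=\{j:x_j\ne0\}$ is the support. For an index set $T$, $A_T$ consists of columns of $A$ and $X_T$ consists of rows of $X$. The basic problem is

$$(\mathbf{P0}):\quad \min\ \#\{\text{nonzero rows of }X'\},\quad\text{s.t. } AX'=B.$$

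Throughout, $n\to\infty$ and $\ln k/\ln n\to\theta\in(0,1)$, while $L$ may depend on $n$. Put

$$\rho=k/n,\qquad\lambda=\ln(n/k),\qquad\varphi(a)=a-\ln(1+a).$$

The function $\varphi$ is convex and increasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(\alpha_L)=2\lambda/L$. Hence $L\alpha_L\ge2\lambda$. If $\alpha_L\ge1$, then also $L\alpha_L\le2\lambda/(1-\ln2)$.

**Definition 2.1** *The nonzero rows of $X$ are in general position if any $L$ or fewer of them are linearly independent.*

### 2.2. Uniqueness of $\ell_0$ Minimization

The following standard fact shows that the obstruction in Section 3 is computational.

**Proposition 2.2** *If $m\ge|S|+1$, then $X$ is almost surely the unique solution of* **(P0)**.

*Proof.* Let $|T|\le|S|$ and $T\neq S$, and pick $j\in S\setminus T$. Some column of $B$ contains $a_j$ with a nonzero coefficient. Given the other atoms, this column has a density, so it almost surely lies outside the span of $A_T$. Finally, $A_S$ almost surely has independent columns. ∎

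## 3. LOW-DEGREE SOLUTIONS

### 3.1. Model

The rows of $X$ are independent. Each is zero with probability $1-\rho$, and otherwise equals

$$x_j=u_j+\sigma\xi_j. \tag{2}$$

Here $u_j$ is uniform on the sphere of radius $\sqrt{(1-\sigma^2)L}$ in $\mathbb R^L$, and $\xi_j\sim N(0,I_L)$ is independent of it. For a fixed $c_0\in(0,1]$ we assume

$$0<\sigma\le1,\qquad c_0\le\sigma^2\ln n\le L/c_0. \tag{3}$$

The choice $\sigma^2=1/\ln n$ is allowed for every $L$. Standard Gaussian rows ($\sigma=1$) are allowed when $L\ge c_0\ln n$. The nonzero rows are almost surely in general position, and $|S|=(1+o(1))k$ with high probability.

**Definition 3.1** *The class $\mathcal F_D$ consists of all sums*

$$f=\sum_{K\subset[n],\ |K|\le D}f_K(B,\ A^TB,\ A_K)$$

*with square-integrable terms.*

This class contains every polynomial of degree at most $D$ in $(A,B)$. Each term may also perform unlimited computation on $B$, on all the correlations $A^TB$, and on any $D$ atoms.

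**Theorem 3.2** *Fix $\theta,\gamma\in(0,1)$ and $c_0$. There is $c>0$ such that the following holds for large $n$. Let $X$ follow the model (2)–(3), and suppose that*

$$k\le m\le(1-\gamma)\alpha_Lk,\qquad D\le n^c.$$

*Then every estimator $\hat X$ with entries in $\mathcal F_D$ satisfies*

$$\mathbb E\|\hat X-X\|_F^2\ge(1-n^{-c})\,\mathbb E\|X\|_F^2.$$

*The same holds for estimating the indicator vector of $S$ in place of $X$.*

### 3.2. A General Criterion

In this subsection $S\subset[n]$ is any random set, $w_1,\dots,w_n$ are random vectors, and $Y$ is side information with values in a standard Borel space. Let $R$ contain each index with probability $\varepsilon$, independently across indices and of everything else. For $i\in[n]$ and $I\subset[n]\setminus\{i\}$ with $|I|\le D$, define the *view*

$$\mathcal V_{i,I}=\big(Y,\ S\setminus\{i\},\ R,\ w_i,\ (w_j)_{j\in(R\cup I)\cap S\setminus\{i\}}\big).$$

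We make two assumptions.

**(A1)** Given $\omega=(Y,S,w_S)$, the vectors $w_j$, $j\notin S$, are independent with a fixed law $\nu$.

**(A2)** For all such $i,I$ and every event $E$ determined by $\mathcal V_{i,I}$,

$$\mathbb P(E,\ i\in S)\le\eta\,\mathbb P(E,\ i\notin S)+\delta.$$

The form of (A2) is borrowed from differential privacy [23]. Expanding an estimator with the help of the hidden variables, as in Step 3 below, follows [16, 17].

**Theorem 3.3** *Assume (A1) and (A2), with $D\ge1$, $0<\varepsilon\le1/2$ and $0<\eta\le\varepsilon/(22D^2)$. There is an event $G$ with $\mathbb P(G^c)\le(9n/\varepsilon)^{(D+1)^2}\delta$ such that*

$$\mathbb E\big[1_G\,1_{i\in S}\,f^2\big]\le8\eta\,\mathbb Ef^2$$

*for every $i$ and every $f=\sum_{|K|\le D}f_K(Y,w_K)$ with square-integrable terms.*

*Proof.* We use hypercontractivity in the following form [20, Theorem 10.21]. A polynomial $p$ of degree at most $D$ in independent Bernoulli($\varepsilon$) variables satisfies $\mathbb Ep^4\le(9/\varepsilon)^D(\mathbb Ep^2)^2$. By Cauchy–Schwarz, an event of probability at most

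$$p_0=\tfrac14(\varepsilon/9)^D$$

therefore carries at most half of $\mathbb Ep^2$.

*Step 1: good events.* We construct events $G_0\subset\dots\subset G_{D+1}$ determined by $\omega$. Let $G_{D+1}$ be the whole space. Given $G_{l+1}$, call a value of $\mathcal V_{i,I}$ *$l$-safe* if

$$\mathbb P(i\in S\mid\mathcal V_{i,I})\le2\eta\,\mathbb P(G_{l+1},\ i\notin S\mid\mathcal V_{i,I}).$$

Let $E$ be the event that this view is not $l$-safe. By (A2),

$$\mathbb P(E,\ i\in S)\le\tfrac12\mathbb P(E,\ i\in S)+\eta\,\mathbb P(G_{l+1}^c)+\delta.$$

Thus $\mathbb P(E,\ i\in S)\le2(\mathbb P(G_{l+1}^c)+\delta)$.

When $i\in S$, the view is a function of $(\omega,R)$. Let $G_l$ consist of those $\omega\in G_{l+1}$ for which, for all $i\in S$ and all $I$, the view fails to be $l$-safe with probability at most $p_0$ over $R$. There are at most $n^{D+1}$ pairs $(i,I)$, so Markov's inequality gives

$$\mathbb P(G_l^c)+\delta\le\Big(1+\frac{2n^{D+1}}{p_0}\Big)\big(\mathbb P(G_{l+1}^c)+\delta\big).$$

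The first factor is at most $(9n/\varepsilon)^{D+1}$. Hence $G=G_0$ has the stated probability.

*Step 2: moving one index out of the support.* Fix $i$ and $I$. For $K$ disjoint from $I\cup\{i\}$ with $|K|\le D$, let $h_K$ be a bounded function of $(Y,S\setminus\{i\},w_i,w_{(I\cup K)\cap S})$ that vanishes unless $K\subset S$. Put $\bar h_M=\sum_{K\supset M}h_K$ and $b=1/\varepsilon-1$. We claim that, for $0\le l\le D$,

$$\mathbb E\big[1_{G_l}1_{i\in S}\,\bar h_\emptyset^2\big]\le4\eta\sum_Mb^{|M|}\,\mathbb E\big[1_{G_{l+1}}1_{i\notin S}\,\bar h_M^2\big]. \tag{4}$$

Consider the subsampled sum

$$h^R=\sum_{K\subset R}\varepsilon^{-|K|}h_K=\sum_M\bar h_M\prod_{j\in M}\Big(\frac{1_{j\in R}}{\varepsilon}-1\Big).$$

It is determined by $\mathcal V_{i,I}$. The factors in the product are independent and centered, with variance $b$. Therefore

$$\mathbb E_R(h^R)^2=\sum_Mb^{|M|}\bar h_M^2\ge\bar h_\emptyset^2.$$

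On $G_l\cap\{i\in S\}$, hypercontractivity gives $\mathbb E_R(h^R)^2\le2\,\mathbb E_R[1_{l\text{-safe}}(h^R)^2]$. Conditioning on the view gives

$$\mathbb E\big[1_{i\in S}1_{l\text{-safe}}(h^R)^2\big]\le2\eta\,\mathbb E\big[1_{G_{l+1}}1_{i\notin S}(h^R)^2\big].$$

Averaging the right side over $R$ proves (4).

*Step 3: a self-bounding polynomial.* By truncation and passage to the limit in $L^2$, we may assume that each $f_K$ is bounded. After the Hoeffding decomposition with respect to $\nu$, we may also assume that $\int f_K\,d\nu(w_j)=0$ for each $j\in K$. Define

$$F_K=\sum_{K\subset K'\subset K\cup S}f_{K'}.$$

By (A1) and orthogonality,

$$\mathbb E[f^2\mid\omega]=\sum_{J\cap S=\emptyset}\mathbb E[F_J^2\mid\omega]. \tag{5}$$

For disjoint $J,I$ with $|J|+|I|\le D$, put

$$q(J,I)=\mathbb E\big[1_{G_{|J|+1}}1_{J\cap S=\emptyset}1_{I\subset S}\,F_{J\cup I}^2\big],$$

and let $q=0$ otherwise. By (A1), the vectors $w_J$ in this expectation may be treated as parameters and integrated against $\nu$ at the end.

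Let $J,I,\{i\}$ be disjoint, with total size at most $D$. Hold $w_J$ fixed and apply (4) with $l=|J|+1$ and

$$h_K=1_{J\cap S=\emptyset}\,1_{I\cup K\subset S}\,f_{J\cup I\cup\{i\}\cup K}.$$

After integrating over $w_J$, we obtain

$$q(J,I\cup\{i\})\le4\eta\sum_Mb^{|M|}\,q(J\cup\{i\},I\cup M), \tag{6}$$

where $M$ is disjoint from $J\cup I\cup\{i\}$.

Let $\Phi(\beta)=\sum_{J,I}\beta^{|I|}q(J,I)$. This polynomial has nonnegative coefficients and degree at most $D$. By (5), $\Phi(0)\le\mathbb Ef^2$. Multiply (6) by $\beta^{|I|}$ and sum over $J,I,i$. Each set $J\cup\{i\}$ arises at most $D$ times, so

$$\Phi'(\beta)\le4\eta D\,\Phi(\beta+b).$$

Take $\beta=D/\varepsilon$. Then $\Phi(\beta+b)\le(1+1/D)^D\Phi(\beta)\le e\,\Phi(\beta)$. By convexity,

$$\Phi(\beta)\le\Phi(0)+\beta\Phi'(\beta)\le\Phi(0)+\frac{4e\eta D^2}{\varepsilon}\Phi(\beta)\le\Phi(0)+\tfrac12\Phi(\beta).$$

Consequently $\Phi(b)\le\Phi(\beta)\le2\,\mathbb Ef^2$.

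*Step 4: conclusion.* By (5),

$$\mathbb E[1_G1_{i\in S}f^2]=\sum_{J\not\ni i}\mathbb E[1_{G_0}1_{i\in S}1_{J\cap S=\emptyset}F_J^2].$$

Apply (4) to each term, with $l=0$, $I=\emptyset$ and

$$h_K=1_{J\cap S=\emptyset}1_{K\subset S}\,(f_{J\cup K}+f_{J\cup K\cup\{i\}}).$$

When $i\notin S$, we have $\bar h_M=1_{J\cap S=\emptyset}1_{M\subset S}(F_{J\cup M}+F_{J\cup M\cup\{i\}})$. The two summands are orthogonal in $w_i$. Since the events $G_l$ increase with $l$, the total is at most

$$4\eta\sum_{J,M\not\ni i}b^{|M|}\big(q(J,M)+q(J\cup\{i\},M)\big)\le4\eta\,\Phi(b)\le8\eta\,\mathbb Ef^2.\qquad∎$$

### 3.3. How Well One Atom Is Hidden

Return to the setting of Theorem 3.2 and put $\alpha=m/k$. Then $1\le\alpha\le(1-\gamma)\alpha_L$, so $L$ and $\alpha$ are $O(\ln n)$.

Write $B=Q_1\Lambda$, where $\Lambda=(B^TB)^{1/2}$ and $Q=[Q_1,Q_2]$ is an orthogonal matrix chosen measurably from $B$. Put

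$$V=Q_1^TA,\qquad W=Q_2^TA,$$

with columns $v_j\in\mathbb R^L$ and $w_j\in\mathbb R^{m-L}$. Then $VX=\Lambda$, $WX=0$ and $A^TB=V^T\Lambda$.

An inactive $v_j$ is standard Gaussian. We will see that an active one is close to $z+\sqrt\alpha\,x$, where $x$ has the law (2) and $z\sim N(0,I_L)$ is independent of $x$. The likelihood ratio of these two laws is

$$\ell(v)=\mathbb E_x\exp\big(\sqrt\alpha\langle v,x\rangle-\alpha\|x\|^2/2\big).$$

Let $a=(1-\gamma/2)\alpha_L$ and $r=\sqrt{L(1+a)}$. The *exceptional set* is $O=\{j:\|v_j\|>r\}$.

**Lemma 3.4** *There is $c_1>0$ such that, for large $n$:*

*(a) $2\rho\,\ell(v)\le\rho^{\gamma/3}$ whenever $\|v\|\le r$;*

*(b) $\mathbb P(\|z+\sqrt\alpha\,x\|>r-1)\le n^{-c_1}$.*

*Proof.* (a) The function $\ell$ is radial and convex, so it suffices to take $\|v\|=r$. There $\ell(v)=p(r)/p_L(r)$, where $p$ and $p_L$ are the densities of $\|z+\sqrt\alpha\,x\|$ and $\|z\|$.

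The number $p(r)$ is an average of Gaussian surface areas of spheres. A line parallel to an axis meets a sphere at most twice, so projecting along the $L$ axes gives $p(r)\le2L/\sqrt{2\pi}$. Also

$$p_L(r)=p_L(\sqrt L)\,(1+a)^{-1/2}e^{-L\varphi(a)/2},$$

and $p_L(\sqrt L)$ is bounded below by an absolute constant, by Stirling's formula. By convexity, $L\varphi(a)/2\le(1-\gamma/2)\lambda$. Thus $\rho\,\ell(v)=O(\rho^{\gamma/2}\ln^2n)$.

(b) Given the spherical part of $x$, the norm is a $\sqrt{1+\alpha\sigma^2}$-Lipschitz function of a standard Gaussian vector. Its mean is at most $\sqrt{L(1+\alpha)}$. We have

$$r-\sqrt{L(1+\alpha)}\ge\frac\gamma6\sqrt{L\alpha_L},\qquad\frac{L\alpha_L}{1+\alpha\sigma^2}\ge\tfrac12\min(2\lambda,\ c_0\ln n).$$

Gaussian concentration finishes the proof. ∎

Decrease $c_1$ so that $c_1<\min(\theta/2,\ \gamma(1-\theta)/4)$. Set

$$\varepsilon=n^{-c_1},\qquad t=\varepsilon^{-\kappa},\qquad D=\lfloor t^{1/3}\rfloor,\qquad\eta=\rho^{\gamma/3},\qquad\delta=e^{-t}, \tag{7}$$

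where $\kappa\in(0,1/2)$ is a small absolute constant. Below, $C$ denotes absolute constants, and $P\approx P'$ means $\|P-P'\|\le t^C\sqrt\varepsilon$. Only finitely many such estimates occur, and $\kappa$ is chosen so that all their errors tend to zero. For large $n$ we have $L,\alpha,1/\sigma\le t$ and $t=o(\varepsilon k)$.

Fix $i$ and $I$ as in Section 3.2. Split the other active indices into a disclosed part and a hidden part:

$$N=(S\setminus\{i\})\cap(R\cup I\cup O),\qquad H=S\setminus(N\cup\{i\}).$$

**Lemma 3.5** *For large $n$, every event $E\subset\{i\notin O\}$ determined by $(B,V,R,S\setminus\{i\},W_{H^c})$ satisfies*

$$\mathbb P(E,\ i\in S)\le\eta\,\mathbb P(E,\ i\notin S)+\delta.$$

*Moreover, $\mathbb P(i\in O\mid i\in S)\le\varepsilon+\delta$.*

*Proof.* It suffices to prove the inequality for a larger collection of data. We add $X_N$, the matrix $U_H$ with rows $u_j$, $j\in H$, and

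$$\Delta=X_H^T\big(I_{|H|}-V_H^T\Gamma^{-1}V_H\big)X_H,\qquad\text{where }\Gamma=V_HV_H^T.$$

Set $\Delta=0$ if $\Gamma$ is singular; Step 2 discards this case. The enlarged data determine

$$B_1=\Lambda-V_NX_N,\qquad B_2=-W_NX_N,\qquad\Sigma(y)=\Delta+y^T\Gamma^{-1}y.$$

*Step 1: the exact likelihood.* Fix $R$, $S\setminus\{i\}$ and a candidate value of $H$. The event that $H$ takes this value is determined by $V$, so we may compute with $H$ fixed and then restrict to that event.

Condition on $A_{H^c}$, $X_N$, $U_H$ and $x_i=x$. The first three are independent of $x_i$. The law of $(X_H,A_H,B)$ is the Gaussian law of $(X_H,A_H)$ with the constraint $B=AX$. For each fixed $B$, the rotation $Q^T$ preserves the Gaussian density of $A_H$ and turns the constraint into

$$V_HX_H=y_1:=B_1-v_ix^T,\qquad W_HX_H=y_2:=B_2-w_ix^T.$$

We integrate out $W_H$, and then $X_H$ with $\Delta$ held fixed. The co-area formula justifies this wherever $y_1$ is invertible, which is the only case used below.

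Given $X_H$, the $m-L$ rows of $W_HX_H$ are independent $N(0,X_H^TX_H)$. Given $V_H$, the matrix $V_HX_H$ has mean $V_HU_H$ and independent Gaussian columns of covariance $\sigma^2\Gamma$, and it is independent of $\Delta$. Finally, $X_H^TX_H=\Sigma(y_1)$. Hence, with respect to a measure not depending on $x$, the data have density $\exp\Psi(y_1,y_2)$, where

$$\begin{aligned}\Psi(y_1,y_2)={}&-\frac1{2\sigma^2}\operatorname{tr}\big[(y_1-V_HU_H)^T\Gamma^{-1}(y_1-V_HU_H)\big]\\&-\frac{m-L}2\ln\det\Sigma(y_1)-\frac12\operatorname{tr}\big[y_2\Sigma(y_1)^{-1}y_2^T\big].\end{aligned}$$

*Step 2: typical data.* Condition on $i\in S$. We claim that, with probability at least $1-\delta$, we have $\|x_i\|\le t$ and

$$\frac\Gamma k\approx(1+\alpha)I_L,\quad\frac{B_1}k\approx\sqrt\alpha\,I_L,\quad\frac{B_1-V_HU_H}k\approx\sigma^2\sqrt\alpha\,I_L,\quad\frac{\Sigma(B_1)}k\approx I_L, \tag{8}$$

$$\frac{\|w_i\|^2}k\approx\alpha,\qquad\frac{B_2^Tw_i}k\approx0,\qquad\frac{B_2^TB_2}{k^2}\approx0. \tag{9}$$

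Each of the finitely many estimates below fails with probability $O(e^{-2t})$.

We may assume that $X$ has rank $L$. Put $X^+=(X^TX)^{-1}X^T$. Gaussian conditioning on $(X,B)$ gives

$$V=\Lambda X^++Z_1(I_n-XX^+),\qquad W=Z_2(I_n-XX^+).$$

Here $Z_1,Z_2$ are independent standard Gaussian matrices, independent of $B$ and of the variables defining $X$. If $z_j$ is the $j$th column of $Z_1$, then

$$v_j=z_j+(\Lambda-Z_1X)(X^TX)^{-1}x_j.$$

All the vectors $x_j,u_j,\xi_j,z_j$ have norm at most $t$. By Bernstein's inequality, the sums over $j\in S$ of their pairwise outer products are within $t^C\sqrt k$ of their means. In particular, $X^TX/k\approx I_L$ and $Z_1X/k\approx0$. Given $X$, the rows of $B$ are independent $N(0,X^TX)$, so $\Lambda/k\approx\sqrt\alpha\,I_L$. It follows that

$$v_j\approx z_j+\sqrt\alpha\,x_j\qquad\text{for all }j. \tag{10}$$

Together with Lemma 3.4(b), this proves the last assertion of the lemma.

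By (10), Lemma 3.4(b) and Chernoff's bound, each of $S\cap O$ and $S\cap R$ has at most $2\varepsilon k$ elements. Thus $|N|\le5\varepsilon k$. Removing $N\cup\{i\}$ changes the sums of outer products by at most $t^C\varepsilon k$. So $V_HV_H^T/k$, $V_HX_H/k$, $V_H(X_H-U_H)/k$ and $X_H^TX_H/k$ are approximated by the four right sides in (8). Since $B_1=V_HX_H+v_ix_i^T$, (8) follows.

The set $N$ is independent of $Z_2$. Conditionally on everything except $Z_2$, the rows of $[w_i,B_2]$ are independent centered Gaussian vectors, with the following covariances:

- An entry of $w_i$ has variance $1-x_i^T(X^TX)^{-1}x_i=1-O(t^C/k)$.
- A row of $B_2$ has covariance at most $X_N^TX_N$, whose norm is at most $t^C\varepsilon k$.
- The cross-covariance is $x_i^T(X^TX)^{-1}X_N^TX_N$, whose norm is at most $t^C\varepsilon$.

Bernstein's inequality over the $m-L$ rows gives (9).

*Step 3: the odds.* Suppose that the data satisfy (8), (9) and $i\notin O$. Let $\|x\|\le t$, and write $v=v_i$ and $w=w_i$. Both $B_1$ and $B_1-vx^T$ are invertible. Put $\Sigma_0=\Sigma(B_1)$ and $\Sigma_1=\Sigma(B_1-vx^T)$. By (8),

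$$\Sigma_1-\Sigma_0\approx-\frac{\sqrt\alpha}{1+\alpha}(vx^T+xv^T),\qquad\|\Sigma_1^{-1}-\Sigma_0^{-1}\|\le t^C/k^2.$$

Move the argument of $\Psi$ from $(B_1,B_2)$ to $(B_1-vx^T,B_2-wx^T)$. The first term changes by $\approx\sqrt\alpha\langle v,x\rangle/(1+\alpha)$. The second changes by $\approx\alpha\sqrt\alpha\langle v,x\rangle/(1+\alpha)$. By (9), the third changes by

$$-\tfrac12\|w\|^2x^T\Sigma_1^{-1}x+w^TB_2\Sigma_1^{-1}x-\tfrac12\operatorname{tr}\big[B_2^TB_2(\Sigma_1^{-1}-\Sigma_0^{-1})\big]\approx-\tfrac\alpha2\|x\|^2.$$

The total change is $\sqrt\alpha\langle v,x\rangle-\alpha\|x\|^2/2+o(1)$, uniformly. Integrate over $x$. On these data, the posterior odds of $\{i\in S,\ \|x_i\|\le t\}$ against $\{i\notin S\}$ are at most

$$\frac\rho{1-\rho}\,e^{o(1)}\ell(v)\le2\rho\,\ell(v)\le\eta,$$

by Lemma 3.4(a). By Step 2, the discarded part of $\{i\in S\}$ has probability at most $\delta$. ∎

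### 3.4. Proof of Theorem 3.2

It suffices to treat the value of $D$ in (7). We treat the exceptional atoms as side information. Put

$$Y=(B,V,W_O),\qquad\tilde S=S\setminus O.$$

Let $\tilde w_j=w_j$ for $j\notin O$, and let $\tilde w_j$ be a fresh standard Gaussian vector for $j\in O$. Every member of $\mathcal F_D$ has the form $\sum_{|K|\le D}f_K(Y,\tilde w_K)$.

Given $(X,A_S,V)$, the vectors $w_j$, $j\notin S$, are independent and standard Gaussian. Hence $(Y,\tilde S,\tilde w)$ satisfies (A1).

The event $\{i\in\tilde S\}$ is contained in $\{i\notin O\}$. On the latter event, the view is determined by the data of Lemma 3.5. Hence (A2) holds.

By (7), $\eta\le\varepsilon/(22D^2)$ for large $n$. Theorem 3.3 therefore provides an event $G$ with

$$\mathbb P(G^c)\le\exp\big(O(t^{2/3}\ln n)-t\big)\le e^{-t/2}.$$

Let $X'$ be $1_GX$ with the rows in $O$ set to zero. Summing Theorem 3.3 over the entries of $\hat X$ and using Cauchy–Schwarz,

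$$|\mathbb E\langle\hat X,X'\rangle|\le\big(8\eta\,\mathbb E\|\hat X\|_F^2\;\mathbb E\|X\|_F^2\big)^{1/2}.$$

An active row has fourth moment $O(L^2)$, and $\mathbb E\|X\|_F^2=kL$. By the last assertion of Lemma 3.5,

$$\mathbb E\|X-X'\|_F^2\le O(kL)\big(\varepsilon+\delta+\mathbb P(G^c)/\rho\big)^{1/2}=O(\sqrt\varepsilon)\,\mathbb E\|X\|_F^2.$$

Thus $(\mathbb E\langle\hat X,X\rangle)^2\le n^{-c}\,\mathbb E\|\hat X\|_F^2\,\mathbb E\|X\|_F^2$ for a small $c>0$. Expanding $\mathbb E\|\hat X-X\|_F^2$ gives the claim. The proof for the indicator vector is identical. ∎

## 4. ORTHOGONAL MATCHING PURSUIT

We now show that (1) is attained. The algorithm combines known ingredients: the rank-aware score of [5, 8], the stagewise selection of [21], and the augmented MUSIC step of [6, 7]. It uses two thresholds so that rows of arbitrary sizes can be handled without losing the constant.

If $L>L_0=\lceil2\lambda/(1-\ln2)\rceil$, first multiply $B$ by an $L\times L_0$ Gaussian matrix. Almost surely this preserves the support and general position, and $m_*$ remains $k$. Once the support is found, $X$ is obtained from the original $B$. So we assume $L\le L_0$. Put

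$$\bar\alpha=\max(1,\alpha_L),\qquad\tau=L\big(1+(1+\gamma/4)\bar\alpha\big).$$

**A Two-Threshold OMP**

1. Initialization: $T=\emptyset$.
2. Repeat at most $2k$ times:

   (a) Let $\hat T$ index the atoms lying in the span of $[A_T,B]$. If they span the columns of $B$, return a solution supported on $\hat T$.

   (b) Otherwise, project $B$ onto the orthogonal complement of the span of $A_T$. Let $\Pi_T$ be the orthogonal projector onto the range of this residual, and put $e_j(T)=\|\Pi_Ta_j\|^2$.

   (c) If $\max_je_j(T)\ge\ln^3n$, add one maximizer to $T$ (a *single step*). Otherwise add every $j$ with $e_j(T)\ge\tau$ (a *batch step*).

**Theorem 4.1** *Fix $\theta,\gamma\in(0,1)$ and let $m\ge(1+\gamma)m_*$. Let $X$ be any fixed matrix with at most $k$ nonzero rows, in general position. The algorithm returns $X$ with probability $1-o(1)$, where the error term does not depend on $X$. It uses polynomially many exact arithmetic operations.*

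*Proof.* Let $\beta=\gamma/12$ and $\zeta=\gamma\beta^2/8$. Call $T$ *admissible* if $|T\setminus S|\le\zeta k$. Write $J=S\setminus T$ and $d=m-|T|$.

*Stopping.* Almost surely, any $m$ atoms are independent. For admissible $T$ we have $|T\cup S|<m$, so $\hat T\subset T\cup S$ and any returned solution equals $X$. If $|J|\le L$, then $X_J$ has full row rank. In that case $\hat T=T\cup S$, and the algorithm stops.

*Correct atoms.* Fix an admissible $T$ with $|J|>L$. The projection of $A_J$ onto the orthogonal complement of the span of $A_T$ is a $d\times|J|$ standard Gaussian matrix $A'$. Let $[P,P_\perp]$ be orthogonal, with $P$ spanning the range of $X_J$. The residual has the same range as $A'P$, so

$$\sum_{j\in J}e_j(T)=\|A'P\|_F^2+\|\Pi_TA'P_\perp\|_F^2\sim\chi^2_{L(d+|J|-L)}.$$

The number of degrees of freedom is at least $Ld\ge\gamma kL\bar\alpha/2\ge\gamma k\lambda$. The sum therefore falls below $1-\beta$ times its mean with probability at most $e^{-\beta^2\gamma k\lambda/4}=e^{-2\zeta k\lambda}$. There are at most $e^{(\zeta+o(1))k\lambda}$ admissible sets, so with high probability this happens for none of them.

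Since $d\ge|J|+m-k-\zeta k$, we have $(d-L)/|J|\ge(1+3\gamma/4)\bar\alpha$ for large $n$. Hence, simultaneously for all these sets,

$$\frac1{|J|}\sum_{j\in J}e_j(T)\ge L\big(1+(1+\gamma/2)\bar\alpha\big)\ge\tau+1.$$

Thus every step from an admissible set adds an atom. A batch step adds at least $|J|/\ln^3n$ correct atoms, because all its scores are below $\ln^3n$. So at most $\ln^4n$ batch steps start from admissible sets.

*Wrong atoms.* For fixed $T$ and $j\notin T\cup S$, the score $e_j(T)$ is, given $A_{T\cup S}$, chi-squared with at most $L$ degrees of freedom. Chernoff's bound and the convexity of $\varphi$ give the conditional bounds

$$\mathbb P(e_j(T)\ge\ln^3n)\le e^{-(\ln^3n)/5},\qquad\mathbb P(e_j(T)\ge\tau)\le\rho^{1+\gamma/4}. \tag{11}$$

We show that single steps add fewer than $k/\ln n$ wrong atoms, and that batch steps add fewer than $s=\lfloor\zeta k/2\rfloor$. Consider the first step at which either limit is reached. It starts from an admissible set, as do all earlier steps.

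Suppose that it is a single step. List the selected atoms in order, and mark the wrong ones added in single steps. There are at most $(2n+1)^{2k}$ marked lists. For a fixed list, expose $A_S$ and then the wrong atoms in order. By (11), all marked atoms reach their threshold with probability at most $e^{-k(\ln^2n)/5}$. The union bound is $o(1)$.

Suppose instead that it is the $p$th batch step, where $p\le\ln^4n$. Let $T_1\subset\dots\subset T_p$ be the sets at the start of the batch steps. Let $K_1,\dots,K_p$ be the sets of wrong atoms that they add, with $K_p$ truncated so that the total is $s$. These sets are specified by the identities of the wrong atoms, together with the batch before or at which each selected atom entered. The number of possibilities is at most

$$\sum_{p\le\ln^4n}(p+1)^k\,(np+1)^{k/\ln n}\binom ns p^s\le\exp\big(s\lambda+O(k\ln\ln n)\big).$$

For a fixed possibility, $K_l$ is disjoint from $T_l\cup S$, and $K_l\subset T_{l+1}$ for $l<p$. Exposing the atoms batch by batch and using (11), all $s$ atoms reach $\tau$ with probability at most $e^{-(1+\gamma/4)s\lambda}$. Since $s\lambda$ is of order $k\ln n$, the union bound is again $o(1)$.

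With high probability, then, $T$ remains admissible and grows at every step. The algorithm stops within $2k$ iterations and returns $X$. ∎

## 5. DISCUSSION

Theorems 3.2 and 4.1 match in the leading constant. Theorem 4.1 applies to the prior (2) after $k$ is increased by a factor $1+o(1)$. For Gaussian dictionaries and $k=n^{\theta+o(1)}$, they give the following picture.

- For $L=1$, $m_*\sim2k\ln(n/k)$. Low-degree estimators cannot improve on the measurement count of $\ell_1$ minimization by any constant factor, for coefficients that are slightly perturbed random signs.
- For $L=o(\ln n)$, $m_*\sim2k\ln(n/k)/L$. The $L$ vectors are worth a factor $L$, and no more.
- For $L$ of order $\ln n$, the gain saturates according to (1). The gap to $\ell_0$ minimization closes at $L\sim2\ln(n/k)/(1-\ln2)$.

The class $\mathcal F_D$ itself succeeds just above the threshold. Let $\alpha_L\ge1$ and $m=\lceil(1+\gamma)\alpha_Lk\rceil$, under the model (2)–(3). The test $\|v_j\|^2\ge\tau$ lies in $\mathcal F_0$. By (11) it accepts $o(k)$ wrong atoms on average. The derivation of (10) still applies, and $\|z+\sqrt\alpha\,x\|^2$ has mean $L(1+\alpha)$ and variance at most $4L(1+\alpha)(1+\alpha\sigma^2)$. By Chebyshev's inequality, the test misses $o(k)$ correct atoms on average. The normalized low-degree error for the support therefore jumps from $1$ to $0$ at $m_*$.

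The lower bound concerns $\mathcal F_D$ and the stated prior. Other priors can be easier: for example, lattice reduction exploits exactly discrete coefficients [22], which the Gaussian component in (2) excludes. The exponent $c$ is small and has not been optimized. The regime in which $k$ is a fixed fraction of $n$ is not covered.
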